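# Pointwise finite convex programming: Quasi relative interiors and duality with infinitely many constraints

Claude

*Autonomous unpublished manuscript*

The Fenchel duality theorem of Borwein and Lewis requires a constraint map with finite-dimensional range. We extend it to convex integral functionals with infinitely many constraints, only finitely many of which involve any one point of the underlying measure space. Under standard measurability assumptions, the constraint qualification is the original one imposed almost everywhere, with finitely many polyhedral terms exempt. The multipliers are measurable functions, and the dual objective is extended accordingly. We show that the theorem holds for all programs with a given pattern of constraints exactly when certain linear systems have closed range in measure. We prove this closedness whenever the constraints are indexed by finite tuples of coordinates having a joint density.

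*AMS Subject Classifications:* Primary 90C25, 49N15; Secondary 90C48, 46N10, 60G09.

*Key words:* Convex programming, Fenchel duality, quasi relative interior, measurable multiplier, exchangeability.

## 1. Introduction

A Lagrange multiplier is especially useful when the objective is an integral, since it reduces a constrained problem to a separate minimization at each point. Such problems, however, rarely have the interior points required by the classical existence theorems. Borwein and Lewis (1992a, Theorem 4.2 and Corollary 4.3) removed this obstacle for finitely many constraints. They proved that, for proper convex functions $g$ on a locally convex space $X$ and $h$ on $\mathbb R^n$, and continuous linear $A:X\to\mathbb R^n$,

$$\inf_x\{g(x)+h(Ax)\}=\max_\lambda\{-g^*(A^{\mathrm T}\lambda)-h^*(-\lambda)\},\tag{1.1}$$

provided that $\operatorname{ri}(A\operatorname{dom}g)$ meets $\operatorname{ri}(\operatorname{dom}h)$, or just $\operatorname{dom}h$ if $h$ is polyhedral. The image of any point in the quasi relative interior $\operatorname{qri}(\operatorname{dom}g)$ lies in the first of these sets. Their Example 4.10 shows that a feasible point of this kind is not enough when the range is infinite-dimensional.

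We shall replace finiteness of the range by finiteness at each point. Our problems have the form

$$\text{(P)}\qquad v=\inf_x\Phi(x),\qquad \Phi(x)=\int_Tg_t(x(t))\,d\mu+\int_Sh_s(Ax(s))\,d\nu,$$

where $x(t)\in X$, $Ax(s)\in\mathbb R^n$, and

$$(A^{\mathrm T}\lambda)(t)=\sum_jA_{j,t}^{\mathrm T}\lambda(\sigma_j(t)),$$

with finitely many terms for each $t$. We call the family of maps $\sigma_j$ the *pattern* of the problem. Marginal, conditional moment, flow balance and pair density constraints all have this form.

Let $\Gamma(x,\lambda)\ge0$ be the integral of the pointwise Fenchel–Young gaps. Suppose that the data are suitably measurable, that $v$ is finite, and that some feasible point satisfies the Borwein–Lewis condition almost everywhere, with finitely many polyhedral exemptions. If the pattern is *closed* (Definition 2.2), Theorem 4.3 gives a measurable $\bar\lambda$ such that

$$\Gamma(x,\bar\lambda)\le\Phi(x)-v\quad\text{for every feasible }x.\tag{1.2}$$

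When $T$ and $S$ are single points this is precisely (1.1). In general it expresses attainment, with no gap, for an extension of the dual objective to unbounded multipliers. We assume no semicontinuity, growth condition or primal attainment. Closedness of the pattern is also necessary if the result is to hold for all data (Theorem 5.1). It holds whenever the maps $\sigma_j$ select finite tuples from coordinates having a joint density (Theorem 3.3).

Earlier extensions to infinite-dimensional ranges allow general convex functions, but add to the constraint qualification. Gowda and Teboulle (1990) require the cone generated by the difference of the domains to be a closed subspace. Boţ, Csetnek and Wanka (2008) impose a condition on the epigraphs involving the optimal value. Cuong, Mordukhovich, Nam and Sandine (2021) assume quasi-regularity, and Léonard (2008) uses the intrinsic core. These results produce multipliers which are linear functionals on the space of perturbations. Under our hypotheses no such functional need exist (Example 5.2).

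Measurable multipliers are known for particular objectives and constraints, notably in entropy minimization and transport: see Borwein, Lewis and Nussbaum (1994), Beiglböck and Schachermayer (2011), and Nutz and Wiesel (2024). The underlying closedness question was studied for sums of functions of fewer variables by Borwein and Lewis (1992b) and Rüschendorf and Thomsen (1997). For martingale constraints, see Nutz, Wiesel and Zhao (2023) and Chen, Xu and Zhang (2026). Theorem 3.3 allows arbitrary measurable coefficients and an unbounded number of coordinates. It also allows one unknown function to occur at several overlapping tuples in the same equation.

Several ideas are borrowed. Normalization at base points comes from the closedness literature just cited. The absorption of new sample points into an infinite sample is familiar from exchangeability theory (Aldous, 1981). Beiglböck and Schachermayer use convex combinations of approximate multipliers, and evaluate nonintegrable multipliers against feasible points. Inequality (1.2) is modelled on the Pythagorean inequality of Csiszár (1975); see also Csiszár and Matúš (2012).

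Section 2 introduces closed patterns, and Section 3 constructs a large class of them. Section 4 contains the duality theorem and its corollaries. Section 5 gives the converse and some limiting examples. Our convex analytic notation follows Rockafellar (1970); in particular, $\delta(\cdot\mid C)$ is the indicator function of $C$.

## 2. Closed patterns

Throughout, $\mu$ and $\nu$ are $\sigma$-finite measures on standard Borel spaces $T$ and $S$. A function is called *measurable* if it agrees almost everywhere with a Borel function. A map between measure spaces is *nonsingular* if preimages of null sets are null. For nonsingular $\sigma$ and integrable $\phi$, we write $\sigma_*\phi$ for the density of the image of $\phi\,d\mu$. Thus

$$\int\lambda\,\sigma_*\phi\,d\nu=\int(\lambda\circ\sigma)\,\phi\,d\mu\quad\text{for bounded measurable }\lambda.$$

**Definition 2.1.** A *pattern* is a countable family of nonsingular Borel maps $\sigma_j:T_j\to S$, defined on Borel sets $T_j\subset T$, such that each $t$ lies in only finitely many $T_j$. We call $j$ *active* at $t$ if $t\in T_j$. Sums over $j$ at a point run over the active indices.

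**Definition 2.2.** A *linear system* over a pattern is a countable family of equations for a measurable function $\lambda:S\to\mathbb R^n$, each of one of the forms

$$\sum_ja_j(t)\cdot\lambda(\sigma_j(t))=f(t)\ \text{ a.e. on }T,\qquad\quad a(s)\cdot\lambda(s)=f(s)\ \text{ a.e. on }S,$$

with finite measurable coefficients and right-hand sides. It is *approximately solvable* if there is a sequence $(\lambda^N)$ along which every left-hand side converges almost everywhere to its right-hand side. The pattern is *closed* if, for every $n$, each approximately solvable system is solvable.

Let $L^0$ denote the space of classes of finite measurable functions, with the metrizable topology of convergence in measure on sets of finite measure.

**Lemma 2.3.** *Fix the left-hand sides of a linear system over a closed pattern. The right-hand sides for which it is solvable form a closed subspace $\mathcal R$ of the corresponding countable product of $L^0$ spaces. The sum of $\mathcal R$ and any finitely generated convex cone is also closed.*

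**Proof.** A convergent sequence in the product has a subsequence converging almost everywhere in every factor, so $\mathcal R$ is closed. The quotient by $\mathcal R$ is therefore a Hausdorff topological vector space. Its finite-dimensional subspaces are closed and carry the Euclidean topology, so its finitely generated cones are closed. Now take preimages. □

Irrational rotations, a familiar source of counterexamples in transport theory, show that some patterns are not closed.

**Example 2.4.** *Let $T=S=\mathbb R/\mathbb Z$ with Lebesgue measure, and let $\alpha$ be irrational. The pattern $\sigma_1(t)=t$, $\sigma_2(t)=t+\alpha$ is not closed.*

**Proof.** The equation $\lambda(t+\alpha)-\lambda(t)=1$ has no measurable solution, since $\lambda$ and $\lambda+1$ cannot have the same distribution. Write $\{\cdot\}$ for the fractional part, and choose an integer $m$ with $0<\{m\alpha\}<2^{-N}$. Then $\lambda^N(t)=\{mt\}/\{m\alpha\}$ satisfies the equation outside a set of measure less than $2^{-N}$. By the Borel–Cantelli lemma, the equation is approximately solvable. □

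## 3. Examples of closed patterns

We now show that this difficulty disappears when the arguments of $\lambda$ are drawn from coordinates with a joint density. Let $(Z,\zeta)$ be a standard Borel probability space. Write $[k]=\{1,\dots,k\}$, and regard $z\in Z^k$ as a map $[k]\to Z$. The space $Z^0$ is a single point.

**Definition 3.1.** Suppose $S$ is a countable disjoint union of copies $S_i$ of powers $Z^{d_i}$, with $\nu\ll\zeta^{d_i}$ on $S_i$. A *coordinate map* is a map $Z^k\to S_i$ of the form $z\mapsto z\circ p$, where $p:[d_i]\to[k]$ is injective.

A pattern is a *coordinate pattern* if $T$ has a countable Borel partition, each piece $B$ of which has the following properties. The same indices are active throughout $B$, and there are an integer $k\geq0$ and a nonsingular Borel map $\kappa:B\to(Z^k,\zeta^k)$ such that every active $\sigma_j$ agrees on $B$ with $\kappa$ followed by a coordinate map.

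We first treat equations posed on powers of $Z$.

**Lemma 3.2.** *Consider countably many unknown measurable functions $\lambda_i:Z^{d_i}\to\mathbb R$ and countably many equations*

$$\sum_{(i,p)\in M_e}a_{e,i,p}(z)\,\lambda_i(z\circ p)=f_e(z)\quad\text{for a.e. }z\in Z^{k_e},\tag{3.1}$$

*with finite measurable data. Here each $M_e$ is a finite set of pairs $(i,p)$ with $p:[d_i]\to[k_e]$ injective. If the equations are approximately solvable, they are solvable.*

**Proof.** We solve the equations on a random sample in a canonical way, and show that adding sample points does not change the solution.

*Step 1. The sampled equations.* Let $\tau_m$, for nonzero integers $m$, be independent with law $\zeta$. For a finite set $K$ of positive integers put $K^-=K\cup\{-1,-2,\dots\}$.

A *$K$-cell* is either a special symbol $*$ or a symbol $[i,\beta]$ with $\beta:[d_i]\to K^-$ injective. Let $U_K$ be the vector space with the $K$-cells as a basis. Let $R_K\subset U_K$ be the random subspace spanned by the *rows*

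$$\sum_{(i,p)\in M_e}a_{e,i,p}(\tau\circ\alpha)\,[i,\alpha\circ p]-f_e(\tau\circ\alpha)\,*,\tag{3.2}$$

where $e$ is any equation and $\alpha:[k_e]\to K^-$ is injective.

An approximating sequence $(\lambda^N)$ defines linear functionals on $U_K$ by $*\mapsto1$ and $[i,\beta]\mapsto\lambda_i^N(\tau\circ\beta)$. Each $\tau\circ\alpha$ has law $\zeta^{k_e}$, so almost surely these functionals tend to zero on every row. Hence, almost surely, $*\notin R_K$ for all $K$.

*Step 2. A canonical solution.* The *type* of a cell is the set of positive indices occurring in it; the type of $*$ is empty. For each $d\ge0$, list the cells of type $[d]$ in a finite or infinite sequence, with $*$ first when $d=0$. Transfer this list to every other type of size $d$ by the increasing relabelling. Order distinct types $H$ according to the value of $\sum_{m\in H}2^m$.

Ordering cells first by type and then by position gives a well-ordering. It is preserved by increasing relabellings of the positive indices, since the comparison of two types is decided by the largest element of their symmetric difference. Moreover, every type comes after its proper subsets.

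Call a $K$-cell *$K$-free* if it is not in the span of $R_K$ and the earlier $K$-cells. The $K$-free cells give a basis of $U_K/R_K$, and almost surely $*$ is among them. There is then a unique linear functional $\ell_K$ on $U_K$ which vanishes on $R_K$, equals $1$ at $*$, and vanishes on all other $K$-free cells.

Its values are measurable functions of $(\tau_m)_{m\in K^-}$. Indeed, freeness is determined by countably many rank conditions on finite matrices. Also, $\ell_K(c)$ is the coefficient of $*$ in any expression for $c$ in terms of rows and free cells. We may take the first finite list of rows and free cells that suffices, in a fixed enumeration of lists, and solve the resulting finite linear system by its pseudoinverse.

*Step 3. Consistency.* Let $c$ have type $H\subset K$. If $c$ is $K$-free, it is clearly $H$-free. We claim that the converse holds almost surely.

Only finitely many negative indices occur in the cells of type $H$ up to and including $c$. Choose an injection $\pi:K^-\to H^-$ fixing these indices and all elements of $H$. Define a linear map $\Pi:U_K\to U_H$ by $\Pi*=*$ and $\Pi[i,\beta]=[i,\pi\circ\beta]$. It takes rows for the sample $\tau\circ\pi$ to rows for the sample $\tau$, and it fixes $c$ and the earlier cells of type $H$.

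Any other earlier cell has a type $H'$ which does not contain $H$. Its image has type $H'\cap H\subsetneq H$, and so still precedes $c$. Consequently, if $c$ is not $K$-free for $\tau\circ\pi$, it is not $H$-free for $\tau$. Since $\tau\circ\pi$ is again an independent sample with law $\zeta$,

$$\Pr(c\text{ is not }K\text{-free})\le\Pr(c\text{ is not }H\text{-free}).$$

The second event is contained in the first, which proves the claim.

It follows that, almost surely, every $K$-free cell is $K'$-free whenever $K\subset K'$. The restriction of $\ell_{K'}$ to $U_K$ then has the properties defining $\ell_K$, and so equals $\ell_K$.

By Fubini's theorem we may fix the points $\tau_m$, $m<0$, so that these countably many assertions hold for almost every choice of the remaining points. For $z\in Z^k$, write $\ell^z$ for $\ell_{[k]}$ computed with $(\tau_1,\dots,\tau_k)=z$. Consistency and invariance under increasing relabellings give

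$$\ell^z[i,\iota\circ\rho]=\ell^{z\circ\iota}[i,\rho]\quad\text{for a.e. }z\in Z^k,\tag{3.3}$$

for every increasing injection $\iota:[d_i]\to[k]$ and every permutation $\rho$ of $[d_i]$.

*Step 4. Symmetrization.* Define measurable functions by

$$\lambda_i(z)=\frac1{d_i!}\sum_\rho\ell^{z\circ\rho^{-1}}[i,\rho],\qquad z\in Z^{d_i},$$

where $\rho$ runs over the permutations of $[d_i]$. Fix an equation $e$ and a permutation $\alpha$ of $[k_e]$. Since $\ell^{z\circ\alpha^{-1}}$ annihilates the row (3.2),

$$\sum_{(i,p)\in M_e}a_{e,i,p}(z)\,\ell^{z\circ\alpha^{-1}}[i,\alpha\circ p]=f_e(z)\quad\text{a.e.}\tag{3.4}$$

Write $\alpha\circ p=\iota\circ\rho$, with $\iota$ increasing and $\rho$ a permutation. By (3.3),

$$\ell^{z\circ\alpha^{-1}}[i,\alpha\circ p]=\ell^{z\circ p\circ\rho^{-1}}[i,\rho]\quad\text{a.e.}$$

As $\alpha$ varies, every $\rho$ occurs equally often. Averaging (3.4) over $\alpha$ therefore gives (3.1). □

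**Theorem 3.3.** *Every coordinate pattern is closed.*

**Proof.** Take a linear system with a Borel approximating sequence $(\lambda^N)$. We regard the components of $\lambda$ on the sets $S_i$ as scalar unknowns.

On a piece $B$ of the partition, any one equation can be written

$$b(t)\cdot W_\lambda(\kappa(t))=0.$$

Here $b$ lists the coefficients, followed by minus the right-hand side, and $W_\lambda(z)$ lists the values of $\lambda$ at finitely many coordinate images of $z$, followed by $1$. Equations on $S$ have the same form, with $(B,\mu)$ replaced by $(S_i,\nu)$ and $\kappa$ the identity.

Choose a positive measurable function $w$ on $B$ such that

$$w\Big(|b|^2+\sup_N|b\cdot(W_{\lambda^N}\circ\kappa)|^2\Big)$$

is integrable. Put $M=\kappa_*(w\,bb^{\mathrm T})$, which is a positive semidefinite matrix almost everywhere on $Z^k$. For every measurable vector function $W$,

$$\int_{Z^k}|M^{1/2}W|^2\,d\zeta^k=\int_Bw\,|b\cdot(W\circ\kappa)|^2\,d\mu.$$

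This is immediate for bounded $W$, and follows in general by monotone convergence.

The equation on $B$ is thus equivalent to $M^{1/2}W_\lambda=0$ almost everywhere, which is a finite family of equations of the form (3.1). By dominated convergence, $M^{1/2}W_{\lambda^N}\to0$ in $L^2$. There are countably many equations and pieces, so along a diagonal subsequence all these convergences hold almost everywhere. Lemma 3.2 now gives a solution. □

**Examples 3.4.** The following are coordinate patterns.

(i) *Countably many constraints.* Any pattern with $S$ countable qualifies. Take all $d_i=0$, and partition $T$ according to the active indices and the values $\sigma_j(t)$.

(ii) *Marginals and conditional moments.* Let $T=Z^k$ with $\mu\ll\zeta^k$. Project onto any family of groups of coordinates, using a separate piece $(S_i,\zeta^{d_i})$ for each group. Unequal factors are accommodated by taking $Z$ to be their disjoint union.

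(iii) *Flow balance and stationarity.* Let $T=Z^{k+1}$ with $\mu\ll\zeta^{k+1}$, and $(S,\nu)=(Z^k,\zeta^k)$. Use the maps which delete the last and the first coordinate.

(iv) *Pair densities.* Let $T$ be the disjoint union of the spaces $(Z^k,\zeta^k)$, $k\ge2$, and let $(S,\nu)=(Z^2,\zeta^2)$. On $Z^k$ use all the maps $z\mapsto(z_a,z_b)$ with $a\ne b$.

(v) *Stopped paths.* Let $\mu$ be a law on $Z^{\mathbb N}$ whose finite-dimensional distributions have densities with respect to the powers of $\zeta$. Let $N$ be a Borel function with values in $\mathbb N$. Take $T_j=\{N\ge j\}$ and $\sigma_j(z)=(z_j,z_{j+1})\in(Z^2,\zeta^2)$. Here $\mu$ may be singular with respect to $\zeta^{\mathbb N}$.

## 4. Fenchel duality

We first formulate the primal and dual problems and record weak duality. We then prove the main theorem, restate its hypothesis in terms of quasi relative interiors, and deduce optimality conditions.

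Fix a pattern and the following data:

$$\begin{aligned}
&X\text{ a Hausdorff locally convex space},\\
&g_t:X\to\,]-\infty,\infty]\text{ proper and convex}\quad(t\in T),\\
&h_s:\mathbb R^n\to\,]-\infty,\infty]\text{ proper and convex}\quad(s\in S),\\
&A_{j,t}:X\to\mathbb R^n\text{ continuous and linear}\quad(t\in T_j).
\end{aligned}\tag{4.1}$$

Write $A_t$ for the map whose components are the active $A_{j,t}$; its range is finite-dimensional. The primal variable ranges over a vector space $\mathcal X$ of functions $T\to X$ which is stable under multiplication by bounded Borel functions. We assume:

**(M1)** For $x\in\mathcal X$ and measurable $y:S\to\mathbb R^n$, the functions $g_t(x(t))$, $A_{j,t}x(t)$ and $h_s(y(s))$ are measurable.

**(M2)** There is a sequence $(x^m)$ in $\mathcal X$ such that, for almost every $t$, those points $(A_tx^m(t),g_t(x^m(t)))$ with finite last entry are dense in $\{(A_tu,g_t(u))\mid u\in\operatorname{dom}g_t\}$. Likewise, there are measurable $y^m$ such that, for almost every $s$, the finite points $(y^m(s),h_s(y^m(s)))$ are dense in the graph of $h_s$ over its domain.

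**Proposition 4.1.** *Conditions* (M1) *and* (M2) *hold in each of the following cases:*

(i) *$T$ and $S$ are countable, and $\mathcal X$ consists of all functions.*

(ii) *$X$ is a separable Banach space, the data are jointly Borel in their two arguments, and $\mathcal X$ consists either of all Borel functions or of those with $\|x(\cdot)\|^p$ integrable, where $1\le p<\infty$.*

**Proof.** Condition (M1) is clear. In case (i), (M2) holds because subsets of Euclidean spaces are separable.

For (ii), recall that a multifunction with Borel graph and nonempty values in a Polish space has a sequence of universally measurable selections which is dense in every value (Castaing and Valadier, 1977, Theorem III.22). Apply this to the graphs of $g_t$ and $h_s$, and modify the selections on null sets to make them Borel. To obtain $p$-integrable functions, multiply each selection by the indicators of countably many sets of finite measure which cover $T$ and on each of which it is bounded. □

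Call $x\in\mathcal X$ *admissible* if $\sum_j\int_{T_j}|A_{j,t}x(t)|\,d\mu<\infty$. For admissible $x$ and measurable $\lambda:S\to\mathbb R^n$, put

$$Ax=\sum_j(\sigma_j)_*\big(A_{j,\cdot}\,x(\cdot)\big),\qquad(A^{\mathrm T}\lambda)(t)=\sum_jA_{j,t}^{\mathrm T}\lambda(\sigma_j(t)).$$

Then $Ax\in L^1(S;\mathbb R^n)$, and

$$\int_T\langle x,A^{\mathrm T}\lambda\rangle\,d\mu=\int_S\lambda\cdot Ax\,d\nu\quad\text{for bounded }\lambda.\tag{4.2}$$

An admissible $x$ is *feasible* if $g_t(x(t))$ and $h_s(Ax(s))$ have integrable positive parts. The feasible set is convex, and $\Phi$ takes values in $[-\infty,\infty[$ on it. Let $v$ be the infimum of $\Phi$ over this set.

For feasible $x$ and measurable $\lambda$, define

$$\begin{aligned}
\Gamma(x,\lambda)={}&\int_T\big[g_t(x)+g_t^*(A^{\mathrm T}\lambda)-\langle x,A^{\mathrm T}\lambda\rangle\big]\,d\mu\\
&+\int_S\big[h_s(Ax)+h_s^*(-\lambda)+\lambda\cdot Ax\big]\,d\nu.
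\end{aligned}$$

Both integrands are nonnegative. They are measurable because (M2) expresses the conjugates as countable suprema. The dual objective is

$$D(\lambda)=\inf\{\Phi(x)-\Gamma(x,\lambda)\mid x\text{ feasible}\}.$$

The next result shows that this extends the usual dual objective. Example 5.3 explains why the infimum is needed for unbounded $\lambda$.

**Proposition 4.2.** *Suppose* (P) *has a feasible point. Then $D(\lambda)\le v$ for every measurable $\lambda$. If $\lambda$ is bounded then, for every feasible $x$,*

$$D(\lambda)=\Phi(x)-\Gamma(x,\lambda)=-\int_Tg_t^*(A^{\mathrm T}\lambda)\,d\mu-\int_Sh_s^*(-\lambda)\,d\nu.$$

**Proof.** The inequality holds because $\Gamma\ge0$. For bounded $\lambda$, the Fenchel–Young inequality shows that both conjugate terms have integrable negative parts. If $\Phi(x)$ is finite, the second equality follows from (4.2). If $\Phi(x)=-\infty$, both of its sides are $-\infty$. The last expression does not depend on $x$, which gives the first equality. □

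We can now state the main result.

**Theorem 4.3.** *Suppose the pattern is closed, as is the case for every coordinate pattern, and that the data* (4.1) *satisfy* (M1) *and* (M2). *Suppose there are a feasible $\hat x$ and a finite, possibly empty, set $F\subset S$ such that*

(a) $A_t\hat x(t)\in\operatorname{ri}(A_t\operatorname{dom}g_t)$ *for almost every* $t$;

(b) $A\hat x(s)\in\operatorname{ri}(\operatorname{dom}h_s)$ *for almost every* $s\notin F$;

(c) $h_s$ *is polyhedral for* $s\in F$.

*Then*

$$v=\max\{D(\lambda)\mid\lambda:S\to\mathbb R^n\text{ measurable}\}.$$

*Thus, if $v$ is finite, there is a measurable $\bar\lambda$ such that*

$$\Gamma(x,\bar\lambda)\le\Phi(x)-v\quad\text{for every feasible }x.\tag{4.3}$$

**Proof.** By Proposition 4.2 we may assume that $v$ is finite, and it suffices to prove (4.3). We may also assume that each point of $F$ has positive measure.

*Step 1. The polyhedral terms.* For $s\in F$, represent $h_s$ as a maximum of finitely many affine functions, restricted by finitely many linear inequalities. Call such an inequality *tight* if it holds with equality at $Ax(s)$ for every feasible $x$.

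For each inequality which is not tight, choose a feasible point at which it is strict. Replace $\hat x$ by the average of $\hat x$ and these points. This preserves (a) and (b) (Rockafellar, 1970, Theorem 6.1). Put $\hat y=A\hat x$.

For $s\in F$, let $h'_s$ be obtained from $h_s$ by deleting the tight inequalities. Elsewhere put $h'_s=h_s$. Then $h'$ satisfies (M1) and (M2), and

$$\hat y(s)\in\operatorname{ri}(\operatorname{dom}h'_s)\quad\text{for almost every }s\in S.\tag{4.4}$$

Let $Q$ be the finitely generated cone of functions $\eta:S\to\mathbb R^n$ which vanish off $F$ and whose value at $s\in F$ is a nonnegative combination of the outer normals of the tight inequalities there. A function $y$ satisfies all the tight inequalities exactly when $\int\eta\cdot(y-\hat y)\,d\nu\le0$ for every $\eta\in Q$. For feasible $x$ we have $\eta\cdot(Ax-\hat y)=0$.

*Step 2. Trial pairs.* Let $\Omega$ be the disjoint union of the measure spaces $T$ and $S$. A *trial pair* is a pair $w=(x,y)$, with $x$ admissible and $y\in L^1(S;\mathbb R^n)$, whose cost

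$$c_w(t)=g_t(x(t)),\qquad c_w(s)=h'_s(y(s))$$

is integrable on $\Omega$. Since $v$ is finite, each feasible $x$ gives a trial pair $(x,Ax)$, which we also call feasible. Its cost has integral $\Phi(x)$.

Choose trial pairs $w_l=(x_l,y_l)$, $l\ge0$, with costs $c_l$ and with $w_0=(\hat x,\hat y)$, such that:

(i) the sequences $(x_l)$ and $(y_l)$ have the density properties in (M2), for $g$ and $h'$;

(ii) for each feasible pair $w=(x,y)$ there is a sequence of feasible pairs $w_l$ along which $c_l\to c_w$, $y_l\to y$ and $A_{j,\cdot}x_l\to A_{j,\cdot}x$ for every $j$, all in $L^1$.

To obtain (i), cover $\{t\mid g_t(x^m(t))<\infty\}$, up to a null set, by countably many Borel sets of finite measure on which $|g_t(x^m(t))|+\sum_j|A_{j,t}x^m(t)|$ is bounded. Replace $\hat x$ by $x^m$ on one such set at a time, keeping $\hat y$ fixed. Then do the same for $\hat y$ and the $y^m$. Property (ii) requires only countably many further pairs, because a countable product of separable $L^1$ spaces is separable and metrizable.

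A *price* is a pair $q=(\lambda,\eta)$ with $\lambda$ measurable and $\eta\in Q$. For a trial pair $w=(x,y)$, define a function $L_wq$ on $\Omega$ by

$$L_wq(t)=\langle x(t)-\hat x(t),A^{\mathrm T}\lambda(t)\rangle,\qquad L_wq(s)=-(\lambda(s)+\eta(s))\cdot(y(s)-\hat y(s)).$$

Write $L_l$ for $L_{w_l}$. For $l\le r$ put

$$G_{l,r}(q)=c_l-L_lq+\max_{m\le r}(L_mq-c_m).$$

This function is nonnegative, nondecreasing in $r$, and convex in $q$. It is integrable when $q$ is bounded.

*Step 3. Approximate multipliers.* Fix $r\ge1$. Let $\Theta$ be the weak* compact convex set of all $\theta\in L^\infty(\Omega)^{r+1}$ with $\theta_m\ge0$ and $\sum_{m=0}^r\theta_m=1$. Given $\theta$, put $x=\sum\theta_mx_m$ on $T$ and $y=\sum\theta_my_m$ on $S$, using Borel representatives. For bounded prices, (4.2) gives

$$\begin{aligned}
\mathcal L(\theta,q)&:=\int_\Omega\sum_m\theta_m(c_m-L_mq)\\
&=\int_\Omega\sum_m\theta_mc_m+\int_S\lambda\cdot(y-Ax)\,d\nu+\int_S\eta\cdot(y-\hat y)\,d\nu.
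\end{aligned}$$

The supremum over bounded prices is $+\infty$ unless $y=Ax$ and $y$ satisfies the tight inequalities. In that case convexity shows that $x$ is feasible, with $\mathcal L(\theta,0)\ge\Phi(x)\ge v$. Thus $\sup_q\mathcal L(\theta,q)\ge v$ for every $\theta$.

The function $\mathcal L$ is affine in each variable and continuous on the compact set $\Theta$. The minimax theorem (Fan, 1953) therefore gives $\sup_q\min_\theta\mathcal L\ge v$. Minimizing over $\theta$ pointwise, we obtain a bounded price $q^r$ with

$$\int_\Omega\min_{m\le r}(c_m-L_mq^r)\ge v-\frac1r.$$

If $w_l$ is feasible, then $\int_\Omega L_lq=0$ for every bounded price $q$. Hence

$$\int_\Omega G_{l,r}(q^N)\le\Phi(x_l)-v+\frac1N\qquad(w_l\text{ feasible},\ l\le r\le N).\tag{4.5}$$

*Step 4. A limiting multiplier.* Define finite-dimensional vectors

$$b_l(t)=A_t(x_l(t)-\hat x(t)),\qquad b_l(s)=\hat y(s)-y_l(s).$$

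At each $\omega\in\Omega$ we have $L_lq(\omega)=\xi\cdot b_l(\omega)$, where $\xi$ depends on $q$ and $\omega$ but not on $l$.

Finite-dimensional convex sets with the same closure have the same relative interior. So (a), (4.4) and property (i) imply that

$$0=b_0(\omega)\in\operatorname{ri}\operatorname{conv}\{b_l(\omega)\mid l\ge0\}\quad\text{a.e.}$$

Take sets $\Omega_r$ of finite measure increasing to $\Omega$. For $r\ge\max\{l,1\}$, put

$$\Omega_{l,r}=\big\{\omega\in\Omega_r\;\big|\;-b_l(\omega)/r\in\operatorname{conv}\{b_0(\omega),\dots,b_r(\omega)\}\big\}.$$

These sets are measurable, and for each $l$ they cover almost all of $\Omega$. On $\Omega_{l,r}$,

$$|L_lq|\le r\max_{m\le r}L_mq\le r\Big(G_{0,r}(q)+\max_{m\le r}|c_m-c_0|\Big).$$

By (4.5), the sequence $(L_lq^N)_N$ is therefore bounded in $L^1(\Omega_{l,r})$.

The theorem of Komlós (1967) states that an $L^1$-bounded sequence on a finite measure space has a subsequence, all of whose subsequences have Cesàro means converging almost everywhere to one integrable function. Diagonalizing over $(l,r)$, we obtain a subsequence of $(q^N)$ with Cesàro means $\bar q^N$ such that, for every $l$, $L_l\bar q^N$ converges almost everywhere to a finite function.

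The functions $L_l(\lambda,0)$, restricted to $T$ and to $S$, are the left-hand sides of a linear system over the pattern. By Lemma 2.3, the image of the set of all prices under $q\mapsto(L_lq)_l$ is closed. Hence there is a price $\bar q=(\bar\lambda,\bar\eta)$ such that

$$L_l\bar q^N\to L_l\bar q\quad\text{a.e., for every }l.$$

*Step 5. Passage to the limit.* Let $w_l$ be feasible and $r\ge l$. Convexity and (4.5) give

$$\limsup_N\int_\Omega G_{l,r}(\bar q^N)\le\Phi(x_l)-v,$$

since the finitely many terms not covered by (4.5) have finite integrals. By Fatou's lemma the same bound holds for $\int G_{l,r}(\bar q)$. Put $\psi=\sup_m(L_m\bar q-c_m)$ and let $r\to\infty$. Monotone convergence yields

$$\int_\Omega(c_w-L_w\bar q+\psi)\le\Phi(x)-v\tag{4.6}$$

whenever $w=(x,Ax)$ is one of the feasible pairs $w_l$. Using property (ii), an almost everywhere convergent subsequence, and Fatou's lemma again, we obtain (4.6) for every feasible pair.

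By property (i), the integrand in (4.6) agrees on $T$ with the first integrand in $\Gamma(x,\bar\lambda)$. On $S$, writing $y=Ax(s)$, it equals

$$\sup_{y'}\big\{h'_s(y)-h'_s(y')-(\bar\lambda(s)+\bar\eta(s))\cdot(y'-y)\big\}.$$

Restrict $y'$ to $\operatorname{dom}h_s$. There $h'_s=h_s$ and $\bar\eta(s)\cdot(y'-y)\le0$. The supremum is thus at least $h_s(y)+h_s^*(-\bar\lambda(s))+\bar\lambda(s)\cdot y$, and (4.3) follows. □

**Comment.** Let $T$ and $S$ be single points of unit mass, with one map between them. The pattern is closed, Proposition 4.1(i) applies, and every multiplier is bounded. Taking $F=\emptyset$ and $F=S$ gives the two cases of Theorem 4.2 of Borwein and Lewis (1992a), with no additional hypothesis.

Recall that $u\in\operatorname{qri}C$ means that $u\in C$ and the closed cone generated by $C-u$ is a subspace. Condition (a) can be checked with this notion, either pointwise or in the function space.

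**Corollary 4.4.** *In Theorem 4.3, condition* (a) *may be replaced by either of the following:*

(a′) $\hat x(t)\in\operatorname{qri}(\operatorname{dom}g_t)$ *for almost every $t$.*

(a″) *The $p$-integrable case of Proposition* 4.1(ii) *applies, and $\hat x\in\operatorname{qri}C$, where*

$$C=\{x\in L^p(T;X)\mid g_t(x(t))^+\text{ is integrable}\}.$$

**Proof.** A continuous linear map into a finite-dimensional space takes the quasi relative interior of a convex set into the relative interior of its image (Borwein and Lewis, 1992a, Proposition 2.7). Thus (a′) implies (a).

Assume (a″), and suppose that (a) fails. At each exceptional $t$ with $g_t(\hat x(t))$ finite, proper separation gives a vector $\xi$ with $\xi\cdot A_t(u-\hat x(t))\le0$ for all $u\in\operatorname{dom}g_t$, strictly for some $u$. Outside a null set, (M2) allows both requirements to be tested at the points $x^m(t)\in\operatorname{dom}g_t$. They are therefore Borel conditions on $(t,\xi)$.

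By measurable projection and selection, we find a Borel set $B$ of finite positive measure, a Borel choice $\xi(t)$ on $B$, and one index $m$ giving strict inequality throughout $B$. After shrinking $B$, both $\|A_t^{\mathrm T}\xi(t)\|$ and $g_t(x^m(t))$ are bounded there. The continuous functional

$$x\mapsto\int_B\xi(t)\cdot A_tx(t)\,d\mu$$

attains its maximum over $C$ at $\hat x$. It is strictly smaller at the point of $C$ which equals $x^m$ on $B$ and $\hat x$ elsewhere. This contradicts $\hat x\in\operatorname{qri}C$. □

**Corollary 4.5.** *Under the hypotheses of Theorem 4.3, suppose $v$ is finite and let $\bar\lambda$ satisfy* (4.3).

(i) *Every optimal $x$ satisfies, almost everywhere,*

$$A^{\mathrm T}\bar\lambda(t)\in\partial g_t(x(t)),\qquad-\bar\lambda(s)\in\partial h_s(Ax(s)).$$

(ii) *Suppose that, for almost every $t$, $g_t^*$ has a Gateaux derivative $\bar x(t)\in X$ at $A^{\mathrm T}\bar\lambda(t)$. Then every minimizing sequence has a subsequence whose values converge weakly to $\bar x(t)$ for almost every $t$. In particular, any optimal solution equals $\bar x$ almost everywhere.*

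**Proof.** If $x$ is optimal then $\Gamma(x,\bar\lambda)=0$, which is (i).

For a minimizing sequence $(x_N)$ we have $\Gamma(x_N,\bar\lambda)\to0$. Along a subsequence, the first integrand $\varepsilon_N(t)$ tends to zero almost everywhere. Put $\phi=A^{\mathrm T}\bar\lambda(t)$. For $\chi\in X^*$ and $\theta>0$,

$$\langle x_N(t),\chi\rangle\le\frac{g_t^*(\phi+\theta\chi)-g_t^*(\phi)+\varepsilon_N(t)}{\theta}.$$

Let $N\to\infty$ and then $\theta\downarrow0$, and apply the result to $\chi$ and $-\chi$. □

To illustrate, consider minimizing $\int g_z(x(z))\,d\mu$ over scalar densities, for any Borel proper convex integrand. Assume that the value is finite and that some feasible density lies in $\operatorname{ri}(\operatorname{dom}g_z)$ almost everywhere. If the difference of the two marginals in Example 3.4(iii) is prescribed, there is a measurable $\lambda$ for which every optimal $x$ satisfies

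$$\lambda(z_1,\dots,z_k)-\lambda(z_2,\dots,z_{k+1})\in\partial g_z(x(z))\quad\text{a.e.}$$

If instead the pair density in Example 3.4(iv) is prescribed, a single measurable pair potential serves for configurations of every size:

$$\sum_{a\ne b}\lambda(z_a,z_b)\in\partial g_z(x(z))\quad\text{a.e. on }Z^k,\ \text{for all }k\ge2.$$

## 5. Necessity of the hypotheses

We first show that Theorem 4.3 cannot be extended to any further pattern.

**Theorem 5.1.** *For a given pattern, the following are equivalent:*

(i) *The pattern is closed.*

(ii) *We have $v=\max D$ for all data satisfying* (M1), (M2) *for which some feasible $\hat x$ has $\hat x(t)\in\operatorname{qri}(\operatorname{dom}g_t)$ and $A\hat x(s)\in\operatorname{ri}(\operatorname{dom}h_s)$ almost everywhere.*

**Proof.** Corollary 4.4 shows that (i) implies (ii). Assume (ii), and consider a system

$$\sum_ja_{e,j}(t)\cdot\lambda(\sigma_j(t))=f_e(t),\qquad b_e(s)\cdot\lambda(s)=k_e(s)\qquad(e\in\mathbb N)$$

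with an approximating sequence $(\lambda^N)$. Denote the first left-hand side by $E_e\lambda(t)$.

We may assume that each $\lambda^N$ is bounded. Indeed, take finite measures equivalent to $\mu$ and $\nu$, and truncate $\lambda^N$ so high that the points $s$, and the points $t$, at which any relevant value changes form sets of measure less than $2^{-N}$. This is possible because only finitely many indices are active at each $t$. The Borel–Cantelli lemma then preserves convergence.

After changes on null sets, the data are Borel and convergence holds everywhere. Fix a positive, finite, integrable Borel function $\rho$ on $T$. Multiplying each equation on $T$ by a positive function, we may assume that

$$\sum_j|a_{e,j}(t)|+\sup_N|E_e\lambda^N(t)|\le\rho(t).$$

Take $X=\ell^1$, let $\mathcal X$ consist of all Borel functions, and put

$$A_{j,t}u=\sum_eu_ea_{e,j}(t),\qquad g_t(u)=\sum_eu_ef_e(t)+\delta(u\mid\{\|\cdot\|_1\le1\}).$$

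Let $P_s$ be the orthogonal projection onto $V_s=\operatorname{span}\{b_e(s)\mid e\in\mathbb N\}$. It is Borel in $s$, by the Gram–Schmidt process. The vectors $P_s\lambda^N(s)$ converge to some $\phi(s)\in V_s$, and the equations on $S$ say exactly that $P_s\lambda(s)=\phi(s)$. Choose a positive Borel function $\varepsilon$ such that $\varepsilon(s)\sup_N|P_s\lambda^N(s)|$ is integrable, and put

$$h_s(y)=-\phi(s)\cdot y+\delta(y\mid\{y'\in V_s\mid|y'|\le\varepsilon(s)\}).$$

Proposition 4.1(ii) applies, and $\hat x=0$ satisfies the constraint qualification. For every feasible $x$, dominated convergence and (4.2) give

$$\Phi(x)=\lim_N\Big(\int_T\langle x,A^{\mathrm T}\lambda^N\rangle\,d\mu-\int_S\lambda^N\cdot Ax\,d\nu\Big)=0.$$

Thus $v=0$, and (ii) provides a measurable $\lambda$ with

$$0=\Gamma(0,\lambda)=\int_T\sup_e|E_e\lambda-f_e|\,d\mu+\int_S\varepsilon\,|P_s\lambda-\phi|\,d\nu.$$

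This $\lambda$ solves the system. □

The remaining examples all use coordinate patterns, with $X=\mathbb R$ and $\mathcal X$ the space of all Borel functions.

**Example 5.2.** *The multiplier need not be integrable.* Let $T=S=\,]0,1[$ with Lebesgue measure, and let $A$ be the identity. Take $g_t(u)=-\sqrt u$ with domain $[0,\infty[$, and $h_s=\delta(\cdot\mid\{s^2\})$. The only feasible point is $\hat x(t)=t^2$, and it satisfies (a) and (b). By Corollary 4.5, $\bar\lambda(t)=-1/(2t)$.

If the right-hand side is changed to $s^2+\varepsilon$, the optimal value has right derivative $-\infty$ at $\varepsilon=0$. So no linear functional, continuous or otherwise, is a multiplier on a space of perturbations containing the constants.

**Example 5.3.** *Inequality* (4.3) *can be strict.* Let $T=S=\mathbb N$, with $\mu$ counting measure and $\nu\{s\}=2^{-s}$. Take $\sigma_1(t)=t$ with $A_{1,t}u=2^{-t}u$, and, for $t\ge2$, $\sigma_2(t)=t-1$ with $A_{2,t}u=-2^{1-t}u$. Then $Ax(s)=x(s)-x(s+1)$. Put

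$$h_s=\delta(\cdot\mid\{0\}),\qquad g_1(u)=u,\qquad g_t=\delta(\cdot\mid[-1/t,\infty[\,)\quad(t\ge2).$$

The feasible points are the constants $c\ge0$, with objective value $c$, and $\hat x=0$ satisfies (a) and (b). The equation $\Gamma(0,\bar\lambda)=0$ forces $\bar\lambda(s)=2^s$. For this multiplier, $\Gamma(x,\bar\lambda)=0$ at every feasible $x$.

Thus $\Phi(x)-\Gamma(x,\bar\lambda)$ can depend on $x$, and omitting the infimum from the definition of $D$ could violate weak duality. The example also shows that the necessary conditions in Corollary 4.5(i) need not be sufficient when $\bar\lambda$ is unbounded.

**Example 5.4.** *The set $F$ cannot in general be infinite.* Keep the preceding pattern, and add a second component so that $Ax(s)=(x(s)-x(s+1),\,x(s))$. Put

$$h_s=\delta(\cdot\mid\mathbb R^2_+),\qquad g_1=\delta(\cdot\mid\{0\}),\qquad g_t(u)=-u\quad(t\ge2).$$

Every $h_s$ is polyhedral. The only feasible point is $0$, and it satisfies (a). Write $2^{-t}\lambda(t)=(\alpha_t,\beta_t)$. Then $\Gamma(0,\lambda)=0$ would require

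$$\alpha_t,\beta_t\ge0\quad(t\geq1),\qquad\alpha_t-\alpha_{t-1}+\beta_t=-1\quad(t\ge2).$$

These conditions force the nonnegative sequence $(\alpha_t)$ to tend to $-\infty$. Hence no multiplier satisfies (4.3).
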